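# Short Fisher Flows: The Exact Nuisance Threshold for Efficient Contextual Preference Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large language models are ranked from pairwise comparisons whose outcomes depend on the prompt. We ask how accurately the score functions of the contextual Bradley–Terry–Luce model must be learned before the average score difference of two items can be inferred efficiently. When only the accuracy of the learner is known, we give a necessary and sufficient condition on every connected comparison graph: a length penalty determined by that accuracy must leave the resistance distance between the two items asymptotically unchanged. An estimator that debiases along a length-penalized flow is efficient whenever this condition holds, including cases where the Fisher random walk estimator fails. We also determine the minimax risk on every graph up to constants. For Erdős–Rényi graphs with $n$ items, edge probability $p$ and $L$ comparisons per edge, the threshold for the squared error is $(npL)^{-1/2}\log(np)/\log n$. This allows ReLU networks with one comparison per edge, where the earlier guarantee needed $L\gg n^2$.

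## 1 Introduction

A language model leaderboard has many competitors, few comparisons per pair, and preferences that change with the prompt. Flexible learners can capture the dependence on the prompt, but they converge slowly. It is therefore important to know how slow a learner may be before confidence intervals lose validity or efficiency.

In the contextual Bradley–Terry–Luce (BTL) model, item $i$ beats item $j$ under context $x$ with probability $\psi(\theta_i^*(x)-\theta_j^*(x))$, where $\psi(t)=1/(1+e^{-t})$. For two items $a\ne b$ and a domain $\Omega$, the target is
$$
\mathcal Q=\mathbb E\big[\mathbb I(X\in\Omega)\{\theta_a^*(X)-\theta_b^*(X)\}\big].
$$

Zhang, Belloni, Fang, Lu and Xu (2025) introduced the Fisher random walk estimator of $\mathcal Q$. Consider an Erdős–Rényi graph $G(n,p)$ with $L$ comparisons per edge, and put $N=npL$. Their main theorem gives asymptotic normality when $np\ge40\log n$ and the mean squared error $\mathcal E_2$ of the learned scores, averaged over items, satisfies
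$$
\mathcal E_2=o\Big(\frac1{n^3p}\wedge\frac1{n\sqrt N}\Big).\tag{1}
$$
They prove efficiency for Hölder scores when $np\ge(\log n)^\xi$ with $\xi>3$. Their verification of (1) for maximum likelihood learners requires $L\gg n^2$. Their extension to deterministic designs concerns nearly regular expanders.

We replace (1) by a condition that is both necessary and sufficient. Every unit flow from $a$ to $b$ defines a debiased estimator. The energy of the flow determines the variance, and its length, meaning its $\ell_1$ norm, controls the bias. Our main step is to show that no estimator avoids this trade-off. We shift the scores and then cancel the effect of the shift exactly on every edge where it is small, by changing the scores on a rare set of contexts.

### 1.1 Contributions of this work

- **An exact threshold on every graph.** Theorems 2 and 3 characterize when efficient inference is possible from a learner of given accuracy. They need no spectral gap, degree balance or smoothness. The short Fisher flow attains the threshold, while the Fisher random walk can miss it.

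- **The minimax risk on every graph.** Theorem 4 gives the risk up to constants as the value of an explicit flow problem. It holds around each initial estimate, not only the least favorable one.

- **Sharp conditions on Erdős–Rényi graphs.** Let $\ell=\log n/\log(np)$, and let $\epsilon_a^2,\epsilon_b^2$ be the mean squared errors for the two target items. For $np\ge3\log n$, Theorem 5 replaces (1) by
$$
\epsilon_a^2+\epsilon_b^2+\ell\,\mathcal E_2=o_P(N^{-1/2}).\tag{2}
$$
When items have comparable errors, this gains a factor of order at least $n/\ell$. The factor $\ell$ cannot be removed, so the usual fourth-root rule of debiased learning is insufficient when $np=n^{o(1)}$.

- **Inference with one comparison per edge.** Theorem 6 gives a likelihood-based learner satisfying (2). For ReLU networks, the requirement $L\gg n^2$ becomes $npL\ge(\log n)^\xi$ for a constant $\xi$, under the same smoothness condition.

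### 1.2 Related literature

The closest work is Zhang et al. (2025), from which we take the model, the target and the Fisher weights. Frauen et al. (2026, Appendix F) derive efficient influence functions under the BTL restriction for a fixed set of items. Li and Li (2025) study covariate shift, and Li, Simchi-Levi and Sun (2026) study low-rank scores. Without contexts, Gao, Shen and Zhang (2023) prove normality on sparse random graphs. Hendrickx, Olshevsky and Saligrama (2019) relate estimation error to resistance, and Han, Luo and Xu (2026) treat general graphs under a spectral gap condition. To our knowledge, the nuisance accuracy needed on a growing graph has not been determined.

Our lower bounds use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023); see also Jin and Syrgkanis (2024). Second-order lower bounds with finitely many nuisance functions are known in that framework. What is new here is the dependence on the graph and the exact efficiency threshold. Randomizing over small cells is a standard device (Robins et al., 2009), and the duality between bias–variance trade-offs and hard alternatives follows Donoho (1994). Siththaranjan, Laidlaw and Hadfield-Menell (2023) showed that hidden contexts can make mean utilities unidentifiable. Our Lemma S2 is a quantitative construction of this kind whose constants do not depend on $n$.

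Chen, Xi and Yu (2024) use unit flows as unbiased estimators in additive matrix models. Mixed $\ell_1/\ell_2$ flows and their thresholded potentials appear in the routing work of Li, Zhang and Boley (2014). The approximation of resistance by reciprocal degrees is due to von Luxburg, Radl and Hein (2014).

**Paper Organization.** Section 2 fixes the setting and Section 3 constructs the estimators. Section 4 treats arbitrary graphs, Section 5 treats Erdős–Rényi graphs, and Section 6 discusses the scope of the results. All proofs are in the Supplementary Material below.

## 2 Contextual Preference Inference

### 2.1 Contextual BTL model

Let $G=([n],E)$ be connected. Orient each edge arbitrarily, and write $\nabla_ev=v_i-v_j$ for $e=(i,j)$ and $v\in\mathbb R^n$. Edge $e$ carries $L_e\ge1$ observations $(X_{ek},Y_{ek})$, and all $M=\sum_eL_e$ observations are independent. The contexts have a common law $P$ on a Borel set $\mathbb X\subseteq\mathbb R^d$, and
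$$
\mathbb P(Y_{ek}=1\mid X_{ek}=x)=\psi(\nabla_e\theta^*(x)).
$$

Fix $B\ge1$ and $c_\Omega>0$. We assume that $P(\Omega)\ge c_\Omega$ and that $\theta^*$ belongs to the class $\Theta$ of measurable maps $\theta:\mathbb X\to[-B,B]^n$ with $\mathbf 1^\top\theta=0$. Put $w=\mathbb I(\cdot\in\Omega)$ and $m=w(\theta_a^*-\theta_b^*)$, so that $\mathcal Q=\mathbb E\,m(X)$.

Constants $c,C$ and those implicit in $\asymp$ depend only on $B$ and $c_\Omega$, unless stated otherwise. Limits are taken along sequences of problems in which everything else may vary.

### 2.2 Generic preference score function estimator

A *pilot* is a measurable map $\hat\theta:\mathbb X\to[-4B,4B]^n$ that is independent of the observations used for debiasing. Put $\hat m=w(\hat\theta_a-\hat\theta_b)$ and $h=\theta^*-\hat\theta$. With expectations over a fresh context only, define
$$
\epsilon_i^2=\mathbb E\,h_i(X)^2,\qquad \mathcal E_2=\frac1n\sum_i\epsilon_i^2,\qquad \mathcal E_\infty=\mathbb E\|h(X)\|_\infty^2 .
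$$

## 3 Debiasing Along Unit Flows

### 3.1 Short Fisher flows

A *unit flow* from $a$ to $b$ is a vector $f\in\mathbb R^E$ such that
$$
\sum_ef_e\nabla_ev=v_a-v_b\quad\text{for all }v\in\mathbb R^n.\tag{3}
$$
Its *length* is $\|f\|_1$. Let $\|f\|_L^2=\sum_ef_e^2/L_e$. The effective resistance $R$ is the minimum of $\|f\|_L^2$ over unit flows. Taking $v_i=\operatorname{dist}(i,b)$ in (3), and then applying Cauchy–Schwarz, gives
$$
\|f\|_1\ge\operatorname{dist}(a,b)\ge1,\qquad MR\ge1.\tag{4}
$$

For $\vartheta\in[-4B,4B]^n$, define the Fisher conductances and the energy inner product by
$$
c_e(\vartheta)=L_e\psi'(\nabla_e\vartheta)\asymp L_e,\qquad \langle f,f'\rangle_\vartheta=\sum_e\frac{f_ef'_e}{c_e(\vartheta)}.
$$

**Definition 1 (Short Fisher flow).** For $\lambda\ge0$, let $f^\lambda(\vartheta)$ be the unique unit flow attaining
$$
\rho_\lambda(\vartheta)=\min_f\big\{\|f\|_\vartheta^2+2\lambda\|f\|_1\big\}.
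$$

Thus $\rho_0(\vartheta)\asymp R$ is the Fisher-weighted resistance distance. Let $S_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$ denote soft thresholding. The next statement is essentially the optimality condition of Li, Zhang and Boley (2014), in the form that we need.

**Proposition 1 (Potential representation).** *There is $u=u^\lambda(\vartheta)\in\mathbb R^n$, Borel in $\vartheta$, such that*
$$
f_e^\lambda=c_eS_\lambda(\nabla_eu),\qquad \rho_\lambda=2u_a-\|f^\lambda\|_\vartheta^2,\qquad 0=u_b\le u_i\le u_a\le\rho_\lambda .
$$
*Moreover, $\sum_{e\ni i}|f_e^\lambda|\le2$ for every item $i$.*

The proof is in Section S1.

### 3.2 Flow debiased estimator

A *flow rule* is a bounded measurable map $x\mapsto f(x)$ into the unit flows, chosen without using the debiasing sample. For an observation $(X,Y)=(X_{ek},Y_{ek})$, set
$$
\xi_{ek}=\frac{\hat m(X)}M+w(X)\frac{f_e(X)}{c_e(\hat\theta(X))}\big\{Y-\psi(\nabla_e\hat\theta(X))\big\}.
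$$
The estimator and its variance estimate are
$$
\hat{\mathcal Q}_f=\sum_{e,k}\xi_{ek},\qquad \hat V_f=\sum_{e,k}\big(\xi_{ek}-\hat{\mathcal Q}_f/M\big)^2.\tag{5}
$$
The *short Fisher flow estimator* uses $f(x)=f^\lambda(\hat\theta(x))$. For $\lambda=0$ and equal $L_e$, it is the Fisher random walk estimator of Zhang et al. (2025).

## 4 Theoretical Properties

Let $\bar{\mathcal Q}$ be the oracle version of (5), with $\hat\theta=\theta^*$ and $f(x)=f^0(\theta^*(x))$. It is unbiased and has variance
$$
V=\frac{\operatorname{Var}m(X)}M+\mathbb E\big[w\,\rho_0(\theta^*)\big]\asymp R.\tag{6}
$$
Two quantities describe a flow rule: its flow-weighted nuisance error and its excess energy,
$$
\mathcal E_f=\mathbb E\Big[w\sum_e|f_e|(\nabla_eh)^2\Big],\qquad
\eta_f=\mathbb E\big[w\{\|f\|_{\hat\theta}^2-\rho_0(\hat\theta)\}\big].
$$

**Theorem 1 (Asymptotic normality).** *On every connected graph, conditionally on the pilot and the flow rule,*
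$$
\mathbb E(\hat{\mathcal Q}_f-\bar{\mathcal Q})^2\le C\big(\mathcal E_f^2+R\,\mathcal E_f+\eta_f\big).\tag{7}
$$
*If $R\to0$, $\mathcal E_f=o_P(\sqrt R)$ and $\eta_f=o_P(R)$, then*
$$
(\hat{\mathcal Q}_f-\mathcal Q)/\sqrt V\rightsquigarrow\mathrm N(0,1),\qquad \hat V_f/V\to_P1.\tag{8}
$$

**Corollary 1.** *On any sequence of connected graphs with $R\to0$, the Fisher random walk estimator satisfies (8) if $n\mathcal E_2=o_P(\sqrt R)$. The same holds for cross-fitting over a fixed number $S$ of equal folds within each edge, with variance estimate $S^{-2}\sum_s\hat V^{(s)}$.*

The proofs are in Section S2. Corollary 1 already removes the graph assumptions and the term $1/(n^3p)$ from (1).

### 4.1 Efficiency lower bound and the exact threshold

We now suppose that the only information about the scores is their distance from a given pilot.

**Assumption 1.** The pilot $\hat\theta\in\Theta$ is deterministic and takes values in $[-B/2,B/2]^n$. The reference law $P_0$ is nonatomic with $P_0(\Omega)\ge2c_\Omega$, and $0<\epsilon\le1/2$.

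Define the neighborhood
$$
\mathcal U=\big\{(\theta^*,P):\ \theta^*\in\Theta,\ \ \mathcal E_\infty\le\epsilon^2,\ \ |dP/dP_0-1|\le\epsilon\big\}.
$$
Estimators may use $\hat\theta$, $P_0$ and $\epsilon$. An estimator $T$ is *uniformly normal with variance $s^2$*, for a deterministic sequence $s>0$, if
$$
\sup_{\mathcal U}\,\sup_z\big|\mathbb P(T-\mathcal Q\le sz)-\Phi(z)\big|\to0,
$$
where $\Phi$ is the standard normal distribution function. Put
$$
\sigma_\lambda=\mathbb E_{P_0}\big[w\,\rho_\lambda(\hat\theta)\big],\qquad
V_0=\frac{\operatorname{Var}_{P_0}\hat m}M+\sigma_0,\qquad
\gamma=\frac{\sigma_{\epsilon^2\sqrt R}}{\sigma_0}-1.
$$
If $\epsilon\to0$, then $V/V_0\to1$ uniformly on $\mathcal U$ (Section S4). The number $\gamma$ is the relative increase in resistance distance caused by the penalty $\lambda=\epsilon^2\sqrt R$.

We take $\epsilon\ge\sqrt R$, so the pilot is not assumed to beat the parametric rate.

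**Theorem 2 (Efficiency lower bound).** *Suppose that Assumption 1 holds and $\sqrt R\le\epsilon\to0$. If an estimator is uniformly normal with variance $s^2$, then*
$$
s^2\ge(1-o(1))\big\{V_0+(\gamma\wedge1)\,\sigma_0\big\}.
$$

**Theorem 3 (Exact threshold).** *Suppose that Assumption 1 holds and $\sqrt R\le\epsilon\to0$. An estimator that is uniformly normal with variance $V_0$ exists if and only if $\gamma\to0$.*

*In that case the short Fisher flow estimator has this property for $\lambda=A\epsilon^2\sqrt R$, where $A$ is any sequence with $A\to\infty$ and $A\gamma\to0$. Its variance estimate satisfies $\hat V_f/V_0\to_P1$ uniformly on $\mathcal U$.*

The proofs are in Sections S3 and S4. The case $\lambda=0$ of the same calculation shows that (6) is the classical semiparametric bound on every graph.

**Remark 1 (The penalty is needed).** Join $a$ and $b$ by one edge and by $k$ disjoint paths of $3k^2$ edges each. Let $L_e=k^2$, $\Omega=\mathbb X$, $\hat\theta=0$ and $\epsilon^2=k^{-3/2}$. Then $\sqrt R\asymp k^{-1}$. The flow that uses only the direct edge has length $1$ and energy $(1+1/(3k))\rho_0$. Hence $\gamma=O(k^{-1/2})$, and efficient inference is possible.

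The Fisher random walk sends a fraction $1/(3k+1)$ of its flow along the long paths. Let $\theta^*$ vanish outside a set of probability $\epsilon^2$, on which it reads $0,1,-1,0,1,-1,\dots,0$ along each path. This truth lies in $\mathcal U$ and has $\mathcal Q=0$. The Fisher random walk estimator has mean
$$
\frac{4\epsilon^2k^2}{3k+1}\Big\{2\psi(-1)+\psi(2)-\frac32\Big\}.
$$
The bracket is nonzero, so the bias has order $k^{-1/2}$, while the standard deviation is $O(k^{-1})$.

### 4.2 Minimax risk

Beyond the threshold, flow debiasing or the plug-in estimator still achieves the best possible rate. Define
$$
r(\epsilon)=\min_{f\text{ unit flow}}\big\{\|f\|_L+\epsilon^2\|f\|_1\big\}.
$$

**Theorem 4 (Minimax risk).** *Under Assumption 1, on every connected graph and for $\epsilon\ge M^{-1/2}$,*
$$
\inf_T\,\sup_{\mathcal U}\,\mathbb E|T-\mathcal Q|\asymp\epsilon\wedge r(\epsilon).
$$
*The same holds if the constraint $\mathcal E_\infty\le\epsilon^2$ is weakened to $\max_i\epsilon_i\le\epsilon$.*

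The proof is in Section S4. For example, between the ends of a path with $n$ items and $L_e=L$, the risk has order $\epsilon\wedge(\sqrt{n/L}+n\epsilon^2)$.

## 5 Applications to Erdős–Rényi Graphs

In this section $G\sim G(n,p)$ with $np\ge3\log n$ and $n\to\infty$, and $L_e=L\ge1$. The objects $a,b,\Omega,P,\theta^*$ do not depend on $G$. Recall that $N=npL$ and $\ell=\log n/\log(np)$.

### 5.1 One Fisher step suffices

Let $D_i=\sum_{e\ni i}c_e(\vartheta)$. Let $\nu_i(j)=c_{ij}(\vartheta)/D_i$ be the first-step distribution of the Fisher random walk from $i$, with $c_{ij}=0$ on non-edges. Write $\mathbf L$ for the unweighted Laplacian and $\mathbf e_i$ for the coordinate vectors. Define
$$
f_e^\circ(\vartheta)=c_e(\vartheta)\nabla_e\Big(\frac{\mathbf e_a}{D_a}-\frac{\mathbf e_b}{D_b}\Big)+\nabla_e\big\{\mathbf L^\dagger(\nu_a-\nu_b)\big\}.\tag{9}
$$
This flow uses Fisher weights for one step at each endpoint and the simple random walk in between. One Laplacian pseudoinverse therefore serves all contexts.

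**Algorithm 1 (Cross-fitting over edges).**

1. Assign each edge, with its comparisons, to one of two folds by independent fair coins.
2. For $s=1,2$, train a pilot $\hat\theta^{(s)}$ using only the graph and the data of the other fold.
3. Compute $\hat{\mathcal Q}^{(s)}$ and $\hat V^{(s)}$ from (5) on the graph of fold $s$, with $f(x)=f^\circ(\hat\theta^{(s)}(x))$.
4. Return $\hat{\mathcal Q}=(\hat{\mathcal Q}^{(1)}+\hat{\mathcal Q}^{(2)})/2$ and $\hat V=(\hat V^{(1)}+\hat V^{(2)})/4$.

**Theorem 5 (Sharp nuisance rate).**

*(i) If both pilots satisfy (2), then the output of Algorithm 1 satisfies (8), where $V\asymp1/N$ is the efficient variance of the full graph.*

*(ii) With probability tending to one, $G$ is such that $R\asymp1/N$ and, for all $\hat\theta,P_0,\epsilon$ satisfying Assumption 1,*
$$
c\,\ell\epsilon^2\sqrt N\le\gamma\le C\Big(\ell\epsilon^2\sqrt N+\frac1{np}\Big),\qquad r(\epsilon)\asymp N^{-1/2}+\ell\epsilon^2 .
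$$
*On these graphs, for $\sqrt R\le\epsilon\to0$, an efficient uniformly normal estimator exists if and only if $\ell\epsilon^2=o(N^{-1/2})$.*

The proof is in Section S5. When $L=1$ and $np=3\log n$, we have $\ell/\sqrt N\to\infty$. In that design even the parametric accuracy $\epsilon^2=R$ does not suffice.

### 5.2 Convergence rate of preference score function estimation

Condition (2) involves two individual errors, and a bound on $\mathcal E_2$ controls them only at the cost of a factor $n$. We avoid this loss by fitting $a$ and $b$ last. The construction is related to the leave-two-out analysis of Gao, Shen and Zhang (2023).

Let $\mathcal F$ be a class of functions bounded by $B$, and let $\mathcal N$ be its sup-norm covering number at radius $1/N$. Put $I=[n]\setminus\{a,b\}$. On a training fold, proceed in two stages.

1. Maximize the likelihood over $\mathcal F^I$ using the edges inside $I$. Center the result over $I$ to obtain $\tilde\theta$.
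2. Using the edges between $\{a,b\}$ and $I$, maximize the likelihood over $\theta_a,\theta_b\in\mathcal F$, with $\theta_j=\tilde\theta_j-(\theta_a+\theta_b)/(n-2)$ for $j\in I$.

Any measurable choices within an additive constant of the maximal log-likelihoods will do.

**Theorem 6 (Oracle inequality).** *This pilot satisfies $\epsilon_a^2+\epsilon_b^2+\mathcal E_2=O_P(r_{\mathcal F})$, where*
$$
r_{\mathcal F}=\max_i\inf_{g\in\mathcal F}\|g-\theta_i^*\|_{L_2(P)}^2+\frac{1+\log\mathcal N}N .
$$
*Hence Algorithm 1 is asymptotically normal and efficient whenever $\ell\,r_{\mathcal F}=o(N^{-1/2})$.*

The proof is in Section S6.

Suppose that each $\theta_i^*$ lies in a fixed compositional Hölder class on $[0,1]^d$, with effective smoothness $\beta^*$ and effective dimension $t^*$. Put $\phi_N=N^{-2\beta^*/(2\beta^*+t^*)}$. Schmidt-Hieber (2020, proof of Theorem 1) gives a class of sparse ReLU networks with squared uniform approximation error $O(\phi_N)$ and $\log\mathcal N=O(N\phi_N\log^3N)$. Truncating the networks at $\pm B$ preserves both bounds, so $r_{\mathcal F}=O(\phi_N\log^3N)$. Since $\ell\le\log n$, efficient inference holds for every $L\ge1$ provided that
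$$
2\beta^*>t^*\quad\text{and}\quad npL\ge(\log n)^\xi\ \text{ for some }\ \xi>\frac{4\beta^*+2t^*}{2\beta^*-t^*}.
$$

## 6 Discussion

Resistance determines the efficient variance, while the length of nearly optimal flows determines how good the learner must be to attain it.

Our lower bounds apply when only the accuracy of the pilot is known. Additional smoothness may allow higher-order methods to do better. On general graphs, Theorem 3 measures accuracy by $\mathcal E_\infty$ and tunes $\lambda$ using $\epsilon$. Theorems 4 and 5(i) need only itemwise or average errors, and Algorithm 1 has no penalty to tune. Sharp thresholds for simultaneous inference over many pairs remain open.

---

# Supplementary Material

## S1 Proof of Proposition 1

The objective is strictly convex and coercive, and the constraints (3) are affine. The minimizer $f$ therefore has a Lagrange multiplier $u$ with
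$$
f_e/c_e+\lambda s_e=\nabla_eu,\qquad s_e\in\partial|f_e|.
$$
This says that $f_e=c_eS_\lambda(\nabla_eu)$. Multiplying by $f_e$ and summing gives $u_a-u_b=\|f\|_\vartheta^2+\lambda\|f\|_1$. After normalizing $u_b=0$, we obtain the formula for $\rho_\lambda$ and the bound $u_a\le\rho_\lambda$.

The potential decreases strictly in the direction of the flow. Thus $f$ is acyclic, and it is a convex combination of simple directed paths from $a$ to $b$. It follows that $\sum_{e\ni i}|f_e|\le2$.

It also follows that the endpoints of every edge with $f_e\ne0$ have potentials in $[0,u_a]$. Truncating $u$ to $[0,u_a]$ leaves these edges unchanged and preserves $|\nabla_eu|\le\lambda$ on the others.

Finally, $f^\lambda(\vartheta)$ is continuous in $\vartheta$. The admissible potentials form nonempty compact sets with closed graph, so a Borel selection exists. ∎

## S2 Proof of Theorem 1 and Corollary 1

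Proposition 1 with $\lambda=0$ gives $f_e^0/c_e=\nabla_eu$. Hence, for any difference $d$ of two unit flows,
$$
\langle f^0(\vartheta),d\rangle_\vartheta=0,\qquad\text{and also}\qquad |f_e^0(\vartheta)|\le CRL_e.\tag{S1}
$$
At a fixed context, write $\hat f=f^0(\hat\theta)$ and $f^*=f^0(\theta^*)$. By (S1), $\eta_f=\mathbb E[w\|f-\hat f\|_{\hat\theta}^2]$.

**The oracle.** We have $\bar{\mathcal Q}-\mathcal Q=\sum_{e,k}Z_{ek}$, where
$$
Z_{ek}=\frac{m-\mathcal Q}M+w\frac{f_e^*}{c_e(\theta^*)}\{Y_{ek}-\psi(\nabla_e\theta^*)\}
$$
is evaluated at $X_{ek}$. These variables are independent and centered. The two terms are uncorrelated and $\operatorname{Var}(Y_{ek}\mid X_{ek})=\psi'(\nabla_e\theta^*)$, so the variances sum to (6).

By (4) and (S1), $|Z_{ek}|\le CR$. The Berry–Esseen theorem therefore bounds the Kolmogorov distance between $(\bar{\mathcal Q}-\mathcal Q)/\sqrt V$ and $\mathrm N(0,1)$ by $C\sqrt R$. Also $\operatorname{Var}(\sum Z_{ek}^2)\le CR^2V$, so $\sum Z_{ek}^2/V\to_P1$ when $R\to0$.

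**The bias.** Taylor's theorem gives
$$
\frac{\psi(\nabla_e\theta^*)-\psi(\nabla_e\hat\theta)}{\psi'(\nabla_e\hat\theta)}=\nabla_eh+O\big((\nabla_eh)^2\big).
$$
By (3), $\sum_ef_e\nabla_eh=h_a-h_b$, which cancels the plug-in error. Therefore
$$
|\mathbb E\hat{\mathcal Q}_f-\mathcal Q|\le C\mathcal E_f.\tag{S2}
$$

**The fluctuation.** Put $J=\sum_ef_e^2(\nabla_eh)^2/L_e$. The inequality $f_e^2\le2|f_e||\hat f_e|+(f_e-\hat f_e)^2$, together with (S1) and the boundedness of $h$, gives
$$
\mathbb E[wJ]\le C(R\mathcal E_f+\eta_f).
$$
Let $d=f-f^*$. Using (S1) at both $\theta^*$ and $\hat\theta$,
$$
\|d\|_{\theta^*}^2=\langle f,d\rangle_{\theta^*}
=\big\{\langle f,d\rangle_{\theta^*}-\langle f,d\rangle_{\hat\theta}\big\}+\langle f-\hat f,d\rangle_{\hat\theta}.
$$
Since $|c_e(\theta^*)^{-1}-c_e(\hat\theta)^{-1}|\le C|\nabla_eh|/L_e$, Cauchy–Schwarz yields $\|d\|_L\le C(\sqrt J+\|f-\hat f\|_{\hat\theta})$. Cauchy–Schwarz in (3) also yields $(h_a-h_b)^2\le MJ$.

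The difference $\Delta_{ek}=\xi_{ek}-Z_{ek}-\mathcal Q/M$ satisfies
$$
|\Delta_{ek}|\le w\Big\{\frac{|h_a-h_b|}M+C\frac{|f_e||\nabla_eh|+|d_e|}{L_e}\Big\}.
$$
Combining these bounds gives
$$
\sum_{e,k}\mathbb E\Delta_{ek}^2\le C(R\mathcal E_f+\eta_f).\tag{S3}
$$
The $\Delta_{ek}$ are conditionally independent and sum to $\hat{\mathcal Q}_f-\bar{\mathcal Q}$. Hence (S2) and (S3) prove (7), and the normal limit follows.

**The variance estimate.** We have
$$
\sum_{e,k}\big(\xi_{ek}-\hat{\mathcal Q}_f/M-Z_{ek}\big)^2\le2\sum_{e,k}\Delta_{ek}^2+\frac{2(\hat{\mathcal Q}_f-\mathcal Q)^2}M=o_P(R).
$$
The triangle inequality in $\ell_2$ gives $\hat V_f/V\to_P1$.

**The corollary.** For $f=\hat f$, we have $\eta_f=0$. By Proposition 1,
$$
\mathcal E_f\le2\,\mathbb E\sum_ih_i^2\sum_{e\ni i}|f_e|\le4n\mathcal E_2.
$$
For cross-fitting, apply the argument to each fold. Each fold oracle has variance $SV$, and their average is $\bar{\mathcal Q}$. ∎

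## S3 Hiding a shift of the scores

We first show that mixtures of BTL models can reproduce a large family of cyclic preferences, with constants that do not depend on $n$.

**Lemma S1.** *There is $c_0=c_0(B)>0$ such that, for every $n$ and every $\phi\in\mathbb R^n$, some random $\vartheta\in[-B/2,B/2]^n$ satisfies*
$$
\mathbb E\vartheta=0,\qquad \mathbb E\psi(\vartheta_i-\vartheta_j)=\tfrac12+c_0\sin(\phi_i-\phi_j)\quad\text{for all }i\ne j.
$$

*Proof.* Order the four types $\mathcal T=\{-1,1\}^2$. Consider the map
$$
\Gamma(y)=\Big((y_k)_{k\in\mathcal T},\ \big(\psi(y_k-y_l)-\tfrac12\big)_{k<l}\Big)\in\mathbb R^{10},\qquad y\in[-B/2,B/2]^{\mathcal T}.
$$
Its coordinates are linearly independent functions. Indeed, applying $\partial_k\partial_l$ to a vanishing linear combination shows that the coefficient of the pair $(k,l)$ is zero, and then the linear coefficients vanish too.

Since $\Gamma$ is odd, the convex hull of its range contains a neighborhood of zero. So for some $c_0>0$ there is a finitely supported random $y$ with
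$$
\mathbb Ey=0,\qquad \mathbb E\psi(y_k-y_l)-\tfrac12=c_0(k_1l_2-k_2l_1).
$$
Both sides of the second identity are antisymmetric, so it holds for all $k,l\in\mathcal T$.

Independently of $y$ and across items, give item $i$ a random type $k(i)$ whose two coordinates have means $\sin\phi_i$ and $\cos\phi_i$. Then $\vartheta_i=y_{k(i)}$ has the required properties. ∎

Fix $K\ge2$ and let $\kappa=K/(K-1)$. Let $\tau$ be the odd function with $\tau(v)=\min\{v,1,(K+1-v)_+\}$ for $v\ge0$. For $\delta>0$, put $H_\delta(v)=v-\delta\tau(v/\delta)$. Then
$$
|H_\delta(v)|\le\kappa|S_\delta(v)|.\tag{S4}
$$
Indeed, $H_\delta=S_\delta$ on $[-K\delta,K\delta]$, and elsewhere $|H_\delta(v)|\le|v|\le\kappa(|v|-\delta)$.

For measurable $g:\mathbb X\to\mathbb R^n$, let $\mathbb G(g,P)$ be the law of independent observations with contexts from $P$ and edge logits
$$
\nabla_e\hat\theta(x)+H_\delta(\nabla_eg(x)).
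$$
This need not be a BTL law. Set $\pi=\epsilon^2/(16B^2)$. Let $\tilde{\mathbb G}(g,P)$ be obtained from $\mathbb G(g,P)$ by replacing each outcome, independently with probability $\pi$, by a fair coin. Finally, put
$$
q(g,P)=(1-\pi)\,\mathbb E_P\big[\hat m+w(g_a-g_b)\big].
$$

**Lemma S2.** *There is $c_K>0$, depending only on $K$ and $B$, with the following property. Suppose that Assumption 1 holds and that*
$$
0<\delta\le c_K\epsilon^2,\qquad \sup_x\|g(x)\|_\infty\le c_K\epsilon,\qquad |dP/dP_0-1|\le\epsilon.
$$
*For every $\zeta>0$, there is a prior on $\mathcal U$ under which $|\mathcal Q-q(g,P)|\le\zeta$ almost surely, and whose marginal data law is within $\zeta$ of $\tilde{\mathbb G}(g,P)$ in total variation.*

*Proof.* **Step 1: a Fourier representation.** Define
$$
F(y,v)=\psi(y-\delta\tau(v))-\psi(y).
$$
This function is continuous and satisfies $F(-y,-v)=-F(y,v)$. For $\delta\le1$, the function and its weak derivatives $F_y,F_v,F_{yv}$ are bounded by $C\delta e^{-|y|}\mathbb I(|v|\le K+1)$.

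Apply Cauchy–Schwarz with the weight $(1+\omega_1^2)(1+\omega_2^2)$, and then Plancherel's identity. This shows that the Fourier transform of $F$ has $L_1$ norm at most $C_K\delta$. By Fourier inversion and oddness,
$$
F(y,v)=\int\sin(\omega_1y+\omega_2v)\,\nu(d\omega)
$$
for a measure $\nu$ of mass at most $C_K\delta$. We may take $\nu\ge0$, because negative mass can be moved from $\omega$ to $-\omega$. For small $c_K$, we may add an atom at $\omega=0$ so that the total mass is exactly $c_0\pi/(1-\pi)$.

**Step 2: random scores at one context.** Put $z=\hat\theta(x)+g(x)$. Draw $\omega$ from the normalized measure $\nu$. Then draw $\vartheta$ from Lemma S1 with $\phi_i=\omega_1z_i+\omega_2g_i(x)/\delta$. This gives $\mathbb E\vartheta=0$ and
$$
\pi\big\{\mathbb E\psi(\nabla_e\vartheta)-\tfrac12\big\}=(1-\pi)F(\nabla_ez,\nabla_eg/\delta).
$$

Choose $\vartheta$ with probability $\pi$ and $z$ otherwise. Subtract the coordinate average, and call the result $\theta(x)$. For every edge,
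$$
\mathbb E\psi(\nabla_e\theta(x))=\frac\pi2+(1-\pi)\,\psi\big(\nabla_e\hat\theta(x)+H_\delta(\nabla_eg(x))\big).\tag{S5}
$$
Also $\mathbb E\{\theta_a(x)-\theta_b(x)\}=(1-\pi)(z_a-z_b)$. Taking $c_K\le1/4$, we have $\|\theta(x)\|_\infty\le B$ and
$$
\mathbb E\|\theta(x)-\hat\theta(x)\|_\infty^2\le(2c_K\epsilon)^2+4B^2\pi\le\epsilon^2/2.
$$

Generate the types in Lemma S1 by thresholding uniform variables. Then $\theta(x)$ is a jointly measurable function of $x$ and a random seed whose law does not depend on $x$.

**Step 3: independent cells.** Since $P$ is nonatomic, we can partition $\mathbb X$ into $k$ cells of probability $1/k$. Use one independent seed in each cell. This defines a random $\theta^*\in\Theta$.

With probability at least $1-M^2/k$, the $M$ contexts lie in distinct cells. Given such contexts, the outcomes are marginally independent with probabilities (S5). Thus the marginal data law is within $M^2/k$ of $\tilde{\mathbb G}(g,P)$.

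Both $\mathcal Q$ and $\mathcal E_\infty$ are sums of $k$ independent terms bounded by $C/k$. The first has mean $q(g,P)$, and the second has mean at most $\epsilon^2/2$. As $k\to\infty$ with the problem fixed, the event $\{|\mathcal Q-q(g,P)|\le\zeta,\ \mathcal E_\infty\le\epsilon^2\}$ has probability tending to one. Conditioning the prior on this event for large $k$ completes the proof. ∎

## S4 Proofs of Theorems 2, 3 and 4

We begin with three facts.

First, $\rho_\lambda(\vartheta)\asymp\rho_\lambda(\vartheta')$ for all $\vartheta,\vartheta'\in[-4B,4B]^n$, uniformly in $\lambda$. Hence
$$
\sup_x\rho_\lambda(\hat\theta(x))\le C\sigma_\lambda.\tag{S6}
$$

Second, $\lambda\mapsto\sigma_\lambda$ is concave, and it is strictly increasing by (4). It is continuous at zero because $\|f^0\|_1\le n$, and hence continuous on $[0,\infty)$.

Third, $\log\psi'$ is $1$-Lipschitz, so $|\rho_0(\theta^*)-\rho_0(\hat\theta)|\le CR\|h\|_\infty$ pointwise. On $\mathcal U$ we also have $|\operatorname{Var}_Pm-\operatorname{Var}_{P_0}\hat m|\le C\epsilon$. With (4), this gives $|V-V_0|\le C\epsilon R$.

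### S4.1 Proof of Theorem 2

Choose $\lambda\in(0,\epsilon^2\sqrt R]$ with $\sigma_\lambda=\{1+(\gamma\wedge1)\}\sigma_0$. Let $u(x)=u^\lambda(\hat\theta(x))$, and put
$$
v=\frac{\operatorname{Var}_{P_0}\hat m}M,\qquad U=\mathbb E_{P_0}[wu_a],\qquad W=\mathbb E_{P_0}\big[w\|f^\lambda(\hat\theta)\|_{\hat\theta}^2\big].
$$
Proposition 1 and (S6) give $2U-W=\sigma_\lambda$, $U\asymp W\asymp R$ and $\|u(x)\|_\infty\le CR$.

Fix $K\ge2$ and a small constant $t>0$. Set
$$
\alpha=\frac t{\sqrt R},\qquad g=\alpha wu,\qquad \delta=\alpha\lambda,\qquad \frac{dP_1}{dP_0}=1+\frac{\alpha(\hat m-\mathbb E_{P_0}\hat m)}M.
$$
Then $\delta\le t\epsilon^2$. Both $\|g\|_\infty$ and $|dP_1/dP_0-1|$ are at most $Ct\sqrt R\le Ct\epsilon$. For $t$ small enough, depending on $K$, Lemma S2 applies to $(0,P_0)$ and to $(g,P_1)$.

Call the corresponding laws $\mathbb G_0,\mathbb G_1$ and the corresponding centers $q_0,q_1$. Since $\pi\to0$,
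$$
q_1-q_0=(1+o(1))\,\alpha(v+U).\tag{S7}
$$

**Likelihood ratio.** Put $b_e=H_\delta(\nabla_eg)$, which is $O(\sqrt R)$ uniformly. One observation on edge $e$ contributes
$$
\log\frac{dP_1}{dP_0}+b_e\{Y-\psi(\nabla_e\hat\theta)\}-\tfrac12b_e^2\psi'(\nabla_e\hat\theta)\{1+O(\sqrt R)\}
$$
to $\log(d\mathbb G_1/d\mathbb G_0)$. Under $\mathbb G_0$ these terms are independent and uniformly $o(1)$. Their sum has mean $-\mathcal I/2+o(1)$ and variance $\mathcal I+o(1)$, where
$$
\mathcal I=\alpha^2v+\mathbb E_{P_0}\sum_ec_e(\hat\theta)b_e^2\ \le\ \bar{\mathcal I}:=\kappa^2\alpha^2(v+W).
$$
The inequality follows from (S4) and Proposition 1, and $\bar{\mathcal I}\asymp t^2$.

Apply the Lindeberg theorem and the Neyman–Pearson lemma along subsequences on which $\mathcal I$ converges. Every randomized test of $\mathbb G_0$ against $\mathbb G_1$ with size $1/2+o(1)$ then has power at most $\Phi(\bar{\mathcal I}^{1/2})+o(1)$.

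**A test built from the estimator.** Let $T$ be uniformly normal with variance $s^2$. Replace each outcome by a fair coin with probability $\pi$, compute $T$, and reject if $T>q_0$. By Lemma S2 with $\zeta=o(s\wedge1)$, this test has size $1/2+o(1)$ and power $\Phi((q_1-q_0)/s)+o(1)$.

Hence $(q_1-q_0)/s\le(1+o(1))\bar{\mathcal I}^{1/2}$. By (S7) and the inequality $x^2/y\ge2x-y$,
$$
s^2\ge(1-o(1))\frac{(v+U)^2}{\kappa^2(v+W)}\ge(1-o(1))\frac{v+\sigma_\lambda}{\kappa^2}.
$$
Here $v+\sigma_\lambda=V_0+(\gamma\wedge1)\sigma_0$. Since $K$ is arbitrary, $\kappa$ can be taken arbitrarily close to one. ∎

For the classical bound, take $\lambda=0$, $\pi=0$ and $b_e=\nabla_eg$ in this calculation. The laws indexed by $t$ then form an ordinary BTL submodel, and Lemma S2 is not needed. This submodel is locally asymptotically normal with information $V_0/R$, and the target moves by $(1+o(1))\,tV_0/\sqrt R$. Its variance bound is therefore $V_0$, which is (6) at the center of the submodel.

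### S4.2 Proof of Theorem 3

Necessity follows from Theorem 2, because $\sigma_0\asymp V_0$.

For sufficiency, let $\lambda=A\epsilon^2\sqrt R$ with $A\ge1$. Concavity gives $\sigma_\lambda-\sigma_0\le A\gamma\sigma_0=o(R)$. Since $dP/dP_0\le2$, it follows that $\eta_f\le2(\sigma_\lambda-\sigma_0)=o(R)$.

By (S6), $\|f(x)\|_1\le\rho_\lambda(\hat\theta(x))/(2\lambda)\le CR/\lambda$. Therefore
$$
\mathcal E_f\le4\,\mathcal E_\infty\sup_x\|f(x)\|_1\le C\sqrt R/A=o(\sqrt R).
$$
These bounds, and all those of Section S2, are uniform on $\mathcal U$. Together with $V/V_0\to1$, they prove the claim. ∎

### S4.3 Proof of Theorem 4

It suffices to prove the upper bound under $\max_i\epsilon_i\le\epsilon$ and the lower bound on $\mathcal U$. Let $f$ attain $r(\epsilon)$.

**Upper bound.** Use $f$ as a constant flow rule. By (S2), the bias is at most $C\epsilon^2\|f\|_1$. By (4), the variance is at most $C(M^{-1}+\|f\|_L^2)\le C\|f\|_L^2$. The risk is thus at most $Cr(\epsilon)$.

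Alternatively, the plug-in estimator $M^{-1}\sum_{e,k}\hat m(X_{ek})$ has risk at most $2\epsilon+CM^{-1/2}\le C\epsilon$.

**Lower bound.** Optimality of $f$ gives a multiplier $u$ with $u_b=0$ and
$$
\nabla_eu=\frac{f_e}{L_e\|f\|_L}+\epsilon^2s_e,\qquad s_e\in\partial|f_e|.
$$
Hence $u_a=r(\epsilon)$ and $\sum_eL_eS_{\epsilon^2}(\nabla_eu)^2=1$. Truncate $u$ to $[0,\epsilon]$. The sum does not increase, and now $u_a=\epsilon\wedge r(\epsilon)$.

Apply Lemma S2 with $K=2$, $P=P_0$ and $\delta=t\epsilon^2$, once with $g=0$ and once with $g=tu$. Here $t\le1$ is a small constant. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. So (S4) gives
$$
\mathrm{KL}\big(\mathbb G(0,P_0),\mathbb G(tu,P_0)\big)\le\frac18\sum_eL_e\{2tS_{\epsilon^2}(\nabla_eu)\}^2\le\frac{t^2}2.
$$
By Pinsker's inequality and data processing, the two mixtures are within $1/2+2\zeta$ in total variation. Their centers differ by $(1-\pi)tP_0(\Omega)\{\epsilon\wedge r(\epsilon)\}$. Le Cam's two-prior argument with $\zeta\to0$ proves the bound. ∎

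## S5 Proof of Theorem 5

Call a graph *good* if its degrees $d_i$ lie in $[cnp,Cnp]$ and its adjacency matrix $\mathbf A$ is within $C\sqrt{np}$ of a rank-one matrix in operator norm.

Each of $G(n,p)$, $G(n,p/2)$ and $G(n-2,p/2)$ is good with probability tending to one. The degree bounds follow from Chernoff's inequality and a union bound, since $np/2\ge1.5\log n$. For the norm bound we use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $p$ and $np\ge\log n$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{np}$ with probability at least $1-1/n$.

Let $\mathbf D=\operatorname{diag}(d_i)$, $\mathbf W=\mathbf D^{-1}\mathbf A$ and $\varrho=(np)^{-1/3}$. On a good graph with $n$ large, the second singular value of $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ is at most $C/\sqrt{np}\le\varrho$. The spectral theorem gives
$$
\Big|\mathbf W_{ij}^t-\frac{d_j}{\sum_kd_k}\Big|\le C\varrho^t\quad(t\ge0),\qquad \lambda_2(\mathbf L)\ge cnp,\tag{S8}
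$$
where $\lambda_2$ is the second smallest eigenvalue. Put $t_0=\lceil3\ell\rceil+1$, so that $\varrho^{t_0-1}\le1/n$.

**Lemma S3.** *On a good graph, $f^\circ(\vartheta)$ is a unit flow. Uniformly in $\vartheta\in[-4B,4B]^n$, both $\|f^\circ(\vartheta)\|_\vartheta^2$ and $\rho_0(\vartheta)$ equal*
$$
(D_a^{-1}+D_b^{-1})\{1+O(1/(np))\}.
$$
*Moreover,*
$$
\sum_{e\ni i}|f_e^\circ(\vartheta)|\le\mu_i:=C\Big\{\frac1n+\sum_{t=0}^{t_0}(\mathbf W_{ai}^t+\mathbf W_{bi}^t)\Big\},
$$
*where $\max_i\mu_i\le C$ and $\sum_i\mu_i\le C\ell$.*

*Proof.* Write the two terms of (9) as $f^{\rm end}$ and $f^{\rm mid}$. Put
$$
u^\circ=\frac{\mathbf e_a}{D_a}-\frac{\mathbf e_b}{D_b},\qquad \chi=\nu_a-\nu_b,\qquad \varsigma=\frac1{D_a}+\frac1{D_b}\asymp\frac1N.
$$
For any $v\in\mathbb R^n$,
$$
\sum_ef_e^{\rm end}\nabla_ev=v_a-v_b-v^\top\chi,\qquad \sum_ef_e^{\rm mid}\nabla_ev=v^\top\chi .
$$
So $f^\circ$ is a unit flow.

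Taking $v=u^\circ$ gives $\|f^{\rm end}\|_\vartheta^2=\varsigma-\chi^\top u^\circ$ and $\langle f^{\rm end},f^{\rm mid}\rangle_\vartheta=\chi^\top u^\circ$. Here $\chi^\top u^\circ=-2c_{ab}/(D_aD_b)=O(\varsigma/(np))$. Since $\|\chi\|_2^2\le C/(np)$, (S8) gives
$$
\|f^{\rm mid}\|_\vartheta^2\le C\chi^\top\mathbf L^\dagger\chi/L\le C\varsigma/(np).
$$
This evaluates $\|f^\circ\|_\vartheta^2$, which bounds $\rho_0$ from above. Conversely, every unit flow $f$ satisfies
$$
\varsigma=\langle f,f^{\rm end}\rangle_\vartheta\le\|f\|_\vartheta\|f^{\rm end}\|_\vartheta,
$$
which gives the matching lower bound on $\rho_0$.

For the second claim, let $\chi_t=(\mathbf W^\top)^t\chi$. Then $\mathbf L\mathbf D^{-1}\chi_t=\chi_t-\chi_{t+1}$. So $\mathbf L^\dagger\chi$ equals $\sum_{t\ge0}\mathbf D^{-1}\chi_t$ up to a constant vector. With absolute values taken entrywise,
$$
\sum_{e\ni i}|f_e^{\rm mid}|\le\sum_{t\ge0}\big(|\chi_t|+\mathbf W^\top|\chi_t|\big)_i .
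$$
For $t\le t_0-2$, use $|\chi_t|_i\le C(\mathbf W_{ai}^{t+1}+\mathbf W_{bi}^{t+1})$. For larger $t$, the summand is at most $C\varrho^t$, by (S8), $\mathbf 1^\top\chi=0$ and the bounded column sums of $\mathbf W$. These later terms contribute at most $C/n$.

The flow $f^{\rm end}$ is covered by the terms $t=0,1$ of $\mu_i$. The bounds on $\mu_i$ follow from (S8) and the unit row sums of $\mathbf W^t$. ∎

### S5.1 Proof of part (i)

Let $G_1$ be the graph of the debiasing fold and $G_2$ that of the training fold. With probability tending to one, $G$, $G_1$ and $G_2$ are all good. Lemma S3, applied to $G_1$, then gives $\eta_f\le C/(npN)$ and
$$
\mathcal E_f\le2\sum_i\mu_i\epsilon_i^2\le C\Big\{\epsilon_a^2+\epsilon_b^2+\mathcal E_2+\sum_{t\le t_0}\sum_{i\ne a,b}(\mathbf W_{ai}^t+\mathbf W_{bi}^t)\epsilon_i^2\Big\}.\tag{S9}
$$

**Decoupling the graph from the pilot.** Let $q=p/(2-p)$. Form $H$ by retaining each edge of $G_2$ independently with probability $q$, and put $G'=G_1\cup H$. Given $G_2$ and its data, every pair belongs to $G'$ independently with probability $q$. Thus $G'\sim G(n,q)$ is independent of the pilot.

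Let $\mathbf W'$ be the transition matrix of $G'$, with zero rows at isolated vertices. Entrywise,
$$
\mathbf W\le\Big(1+\max_i\frac{d_i(H)}{d_i(G_1)}\Big)\mathbf W'.
$$
We claim that, with probability tending to one, $\mathbf W^t\le C(\mathbf W')^t$ for all $t\le t_0$. There are two cases.

- If $p>n^{-2/3}$, then $t_0\le10$. The factor above is bounded because $G_1$ and $G_2$ are good.
- If $p\le n^{-2/3}$, then $H$ has independent edges of probability at most $p^2$. Its maximum degree exceeds $3$ with probability at most $n(np^2)^4\le n^{-1/3}$. Otherwise the factor is at most $1+C/(np)$, while $t_0\le C\log n\le Cnp$.

By exchangeability, $\mathbb E(\mathbf W')_{ai}^t\le1/(n-1)$ for $i\ne a$, and likewise for $b$. So the double sum in (S9), with $\mathbf W'$ in place of $\mathbf W$, has conditional mean at most $C\ell\mathcal E_2$ given the pilot. Markov's inequality and (2) give $\mathcal E_f=o_P(N^{-1/2})$.

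**Combining the folds.** Section S2 now shows that
$$
\hat{\mathcal Q}^{(s)}=\bar{\mathcal Q}^{(s)}+o_P(N^{-1/2}),\qquad \hat V^{(s)}/V^{(s)}\to_P1.
$$
Given the graphs, the two oracles are independent. Their average is therefore asymptotically normal with variance $(V^{(1)}+V^{(2)})/4$. It remains to show that $V^{(s)}/V\to_P2$.

The first term of (6) is $O(1/(nN))$. So Lemma S3 gives
$$
V=(1+o(1))\,\mathbb E\big[w(D_a^{-1}+D_b^{-1})\big]
$$
at $\vartheta=\theta^*(X)$, and the same formula holds within each fold.

Given $G$ and $x$, the fold degree $D_a^{(s)}$ has mean $D_a/2$ and variance at most $CnpL^2$. Hence
$$
\int|2D_a^{(s)}-D_a|\,dP=O_P(N/\sqrt{np}),
$$
and likewise for $b$. On good graphs all these weighted degrees have order $N$, uniformly in $x$. This proves $V^{(s)}/V\to_P2$. ∎

### S5.2 Proof of part (ii)

Counting paths gives
$$
\mathbb P\{\operatorname{dist}(a,b)\le\ell/2\}\le\sum_{1\le j\le\ell/2}n^{j-1}p^j\le2n^{-1/2}.
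$$
Suppose that $G$ is good and $\operatorname{dist}(a,b)>\ell/2$. By (4), every unit flow has length at least $\ell/2$. By Lemma S3, $R\asymp\rho_0\asymp1/N$ and $\|f^\circ\|_1\le C\ell$. Using $f^\circ$ as a feasible flow,
$$
\rho_0+\lambda\ell\le\rho_\lambda\le\rho_0\{1+C/(np)\}+C\lambda\ell .
$$
Taking $\lambda=\epsilon^2\sqrt R$ gives the bounds on $\gamma$. The same lower bound on length and the same feasible flow give the order of $r(\epsilon)$. The final assertion follows from Theorem 3. ∎

## S6 Proof of Theorem 6

Here $\|\cdot\|$ is the $L_2(P)$ norm. We use the following standard bound.

**Lemma S4.** *Consider $M'$ observations on a fixed edge set $E'$, with $L$ per edge. Let $\mathcal G$ be a fixed class of score vectors bounded by $4B$, having a sup-norm net of radius $C/N$ and size $e^{\mathcal H}$. Put*
$$
\mathcal D(\theta)=L\sum_{e\in E'}\|\nabla_e(\theta-\theta^*)\|^2.
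$$
*For $t\ge1$, with probability at least $1-4e^{-t}$, any $\hat\theta$ that maximizes the log-likelihood over $\mathcal G$ up to an additive constant satisfies*
$$
\mathcal D(\hat\theta)\le C\Big\{\inf_{\mathcal G}\mathcal D+\mathcal H+M'/N+t\Big\}.
$$

*Proof.* Let $\Lambda(\theta)$ be the total negative log-likelihood at $\theta$ minus its value at $\theta^*$. The logistic loss is $1$-Lipschitz in the logit, and its second derivative is bounded above and below on bounded intervals. Hence $\Lambda(\theta)$ is a sum of independent bounded terms with $\mathbb E\Lambda\asymp\mathcal D$ and $\operatorname{Var}\Lambda\le\mathcal D$.

For fixed $\theta$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$
c\mathcal D(\theta)-Cx\le\Lambda(\theta)\le C\mathcal D(\theta)+Cx.
$$
Apply the lower bound to all net points with $x=\mathcal H+t$. Apply the upper bound to one near-minimizer of $\mathcal D$ with $x=t$. Moving to the nearest net point changes $\Lambda$ and $\mathcal D$ by at most $CM'/N$. Comparing the two likelihoods proves the lemma. ∎

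We work on the event that the training graph and its restriction to $I$ are both good.

**Stage 1.** Here $M'\le CnN$ and $\mathcal H\le n\log\mathcal N$. So Lemma S4 gives $\mathcal D(\tilde\theta)=O_P(nNr_{\mathcal F})$. For $j\in I$, put
$$
\tilde h_j=\theta_j^*+\frac{\theta_a^*+\theta_b^*}{n-2}-\tilde\theta_j .
$$
These functions sum to zero over $I$. The spectral gap in (S8) gives $\mathcal D(\tilde\theta)\ge cN\sum_j\|\tilde h_j\|^2$. Therefore $\sum_j\|\tilde h_j\|^2=O_P(nr_{\mathcal F})$.

**Stage 2.** The edges between $\{a,b\}$ and $I$, and their data, are independent of $\tilde\theta$. So the quantity
$$
\mathcal S=L\sum_{k\in\{a,b\}}\ \sum_{j\in I:\,j\sim k}\|\tilde h_j\|^2
$$
has conditional mean $Lp\sum_j\|\tilde h_j\|^2$ given $\tilde\theta$. Hence $\mathcal S=O_P(Nr_{\mathcal F})$.

For a candidate $\theta$ in the second stage, let $h=\theta^*-\theta$. Then
$$
h_j=\tilde h_j-\frac{h_a+h_b}{n-2}\quad(j\in I).\tag{S10}
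$$
So for $k\in\{a,b\}$ we have $h_k-h_j=h_k'-\tilde h_j$, where $h_k'=h_k+(h_a+h_b)/(n-2)$. The symmetric linear map $(h_a,h_b)\mapsto(h_a',h_b')$ has eigenvalues in $[1,3]$. Both $a$ and $b$ have order $np$ neighbors in $I$, so
$$
cN(\|h_a\|^2+\|h_b\|^2)-\mathcal S\le\mathcal D(\theta)\le CN(\|h_a\|^2+\|h_b\|^2)+2\mathcal S .
$$

Apply Lemma S4 conditionally on $\tilde\theta$ and the graph, with $M'\le CN$ and $\mathcal H\le2\log\mathcal N$. This gives $\epsilon_a^2+\epsilon_b^2=O_P(r_{\mathcal F})$. Then (S10) and Stage 1 give $\mathcal E_2=O_P(r_{\mathcal F})$. The resulting pilot is bounded by $4B$, so the last assertion follows from Theorem 5(i). ∎
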